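# Optimal Conditional Density Operators for Uncertain Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional density operator turns a distribution of inputs into a density of outputs. We determine when one fitted operator can be minimax optimal for all input distributions at once. Over Hölder classes, this is possible if and only if the input dimension is at most the output dimension, each divided by its smoothness. In that case a proper conditional density achieves it, without knowledge of the design density. Otherwise every method loses a power of the sample size, and we find the exact order of the loss. Methods that are linear in the outputs, including the kernel conditional density operator with any kernels, lose a power in every dimension. Our benchmark is an explicit formula, up to constants, for the minimax risk of each input distribution.

## 1 Introduction

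A conditional density is often needed at an input that is known only through a distribution $Q$. The target is then the output density
$$p_Q(y)=\int p(y\mid x)\,dQ(x).$$
This situation arises with noisy measurements, covariate shift, stochastic interventions and multi-step forecasts.

Schuster et al. (2020) designed their *conditional density operator* (CDO) for this task. It is fitted once and then maps the kernel mean embedding of any $Q$ to an estimate of $p_Q$. They left its convergence rates open.

Behind those rates lies a question that also concerns neural and Bayesian models. Does fitting one model cost accuracy, compared with designing a new estimator for each $Q$? Point inputs call for strong smoothing, whereas diffuse inputs average out noise and call for little. It is not clear that one fit can serve both.

We answer this question over Hölder classes, for all dimensions and smoothness levels. When the smoothness in $x$ and $y$ is equal, **one fitted conditional density can be minimax optimal for every $Q$ if and only if $d_X\le d_Y$.** Specifically, we *(i)* find the minimax risk of every $Q$, *(ii)* construct an estimator that attains all these risks whenever this is possible, *(iii)* find the exact order of the unavoidable loss otherwise, and *(iv)* do the same for linear methods such as the CDO.

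Section 2 fixes the setting, and Sections 3 and 4 contain the results. Related work and examples follow in Sections 5 and 6. The longer proofs are in the supplementary material.

## 2 Preliminaries

**Model.** Let $\mathbb X=[0,1]^{d_X}$ and $\mathbb Y=[0,1]^{d_Y}$. We observe $N$ i.i.d. pairs with density $g(x)p(x,y)$, where $p(x,\cdot)$ is the conditional density. Fix $s,t>0$, an integer $\kappa>\max(s,t)$, and $R>1$.

**Assumption 1** (Smoothness). The function $p$ belongs to the Hölder–Zygmund class $\mathcal P$ of continuous conditional densities $0\le p\le R$ whose $\kappa$-th differences with step $h$ are bounded by $R|h|^s$ in $x$ and by $R|h|^t$ in $y$.

**Assumption 2** (Design). We have $1/R\le g\le R$. The density $g$ is known, except in Section 4.1.

Set
$$a=d_X/s,\qquad b=d_Y/t,\qquad B=2+b,\qquad D=2+a+b.$$
Throughout, $N$ is large. Constants in $\lesssim$ and $\asymp$ do not depend on $N$, $p$, $g$ or $Q$. For a function $h(x,y)$ and a measure $A$ on $\mathbb X$, write $h_A=\int h(x,\cdot)\,dA(x)$.

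**Multiresolution.** At *level* $l\ge0$, partition $\mathbb X$ into $n_l\asymp2^{al}$ dyadic cubes of side $2^{-\lfloor l/s\rfloor}$. Partition $\mathbb Y$ into dyadic cubes of side $2^{-\lfloor l/t\rfloor}$. Let $U_l$ and $V_l$ be the corresponding spaces of piecewise polynomials of degree less than $\kappa$. Their dimensions are of order $2^{al}$ and $2^{bl}$. We use orthonormal bases whose elements live on single cubes.

The orthogonal projections $S_l$ onto $U_l$ and $T_l$ onto $V_l$ act on $x$ and $y$ respectively, with $T_{-1}=0$. They extend to finite measures and are uniformly bounded in the supremum norm. Whitney's inequality for local polynomial approximation gives
$$\|p-S_lp\|_\infty+\|p-T_lp\|_\infty\lesssim2^{-l}.\tag{1}$$

**Weighted empirical measure.** Let $\mathbb P_N$ denote the sample mean, and define $\nu(f)=\mathbb P_N(f/g)$. Then
$$\mathbb E\,\nu(f)=\int fp,\qquad \operatorname{Var}\nu(f)\lesssim\|f\|_2^2/N.\tag{2}$$

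## 3 Density estimation for a fixed uncertain input

The benchmark for a probability measure $Q$ on $\mathbb X$ is
$$\mathcal R_N(Q)=\inf_{\hat f}\sup_{p\in\mathcal P}\big(\mathbb E\|\hat f-p_Q\|_2^2\big)^{1/2},$$
where $\hat f$ may be tailored to $Q$. Let $l_0=\lceil D^{-1}\log_2N\rceil$ and $l_1=\lceil B^{-1}\log_2N\rceil$. For $l_0\le l\le l_1$, put
$$K_l=\min\{n_l,\lceil2^{Dl}/N\rceil\}\asymp2^{Dl}/N.$$
In particular, $K_{l_0}\asymp1$ and $K_{l_1}=n_{l_1}$. Let $E_l$ be a union of $K_l$ level-$l$ cubes of largest $Q$-mass, and define
$$w_l=Q(E_l),\qquad r_N(Q)^2=\sum_{l=l_0}^{l_1}4^{-l}w_l^2 .$$

**Theorem 3.1** (Risk of an uncertain input). *Uniformly over all probability measures $Q$,*
$$\mathcal R_N(Q)\asymp r_N(Q).$$
*The same holds with $L_1$ loss in place of $L_2$ loss.*

The rate ranges from $N^{-1/B}$, for inputs with a bounded density, to $N^{-1/D}$, for point inputs. Our upper bounds rest on splitting $Q$ into pieces that each have one natural resolution. Call a positive measure $A$ an *$l$-atom* if $A(\mathbb X)\le1$ and $A(I)\le1/K_l$ for every level-$l$ cube $I$.

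**Proposition 3.2** (Atomic decomposition). *Every $Q$ can be written as $\sum_{l=l_0}^{l_1}\lambda_lA_l$, where $A_l$ is an $l$-atom, $\lambda_l\ge0$, and $\sum_l4^{-l}\lambda_l^2\lesssim r_N(Q)^2$.*

*Proof.* The restriction of $Q$ to $E_{l+1}\setminus\bigcup_{i\le l}E_i$ has mass at most $w_{l+1}$. It gives each level-$l$ cube mass at most $w_l/K_l$, so it is $w_l+w_{l+1}$ times an $l$-atom. Since $E_{l_1}=\mathbb X$, only the restriction to $E_{l_0}$ remains. This is $K_{l_0}w_{l_0}$ times an $l_0$-atom, and the $l_0$-atoms form a convex set. ∎

We record three facts for repeated use. First, every $l$-atom satisfies $\|S_iA\|_1\lesssim1$ and $\|S_iA\|_\infty\lesssim\max_IA(I)/|I|$, where the maximum is over level-$i$ cubes. Hence
$$\|S_iA\|_2^2\lesssim\chi_{li}:=N2^{-Bl}2^{a(i-l)_+}.\tag{3}$$

Second, let $\delta=b/D$. For $0\le k\le l$, the choices
$$i=l+\lfloor\delta k\rfloor,\qquad j=l-k,\qquad \varepsilon_{lk}=2^{-l-\delta k}\tag{4}$$
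satisfy
$$2^{-i}\le2\varepsilon_{lk},\qquad \chi_{li}2^{bj}/N\le\varepsilon_{lk}^2.\tag{5}$$

Third, orthogonality and Young's convolution inequality give
$$\|(T_j-T_{j-1})h_l\|_2\lesssim2^{-l-\delta|j-l|}\ \text{ for all }j,l
\quad\Longrightarrow\quad
\Big\|\sum_l\lambda_lh_l\Big\|_2\lesssim r_N(Q).\tag{6}$$
This also holds for random $h_l$ and root mean square norms.

*Proof of the upper bound in Theorem 3.1.* With $i,j$ as in (4), estimate $p_{A_l}$ by
$$\sum_{k=0}^l\big(S_i(T_j-T_{j-1})\nu\big)_{A_l}.$$
In the range of $T_j-T_{j-1}$ with $j\le l$, the bias is $O(2^{-i})$ and the variance is $O(\chi_{li}2^{bj}/N)$, by (1)–(3). For $j>l$, the error is $O(2^{-j})$. Sum these estimators with weights $\lambda_l$ and apply (5) and (6). ∎

The lower bound is proved in Section A.1.

## 4 Conditional density operators

We now require a single measurable estimate $\hat p(x,y)$, possibly signed, which answers every query $Q$ by $\hat p_Q$. Its *price* is
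$$\Gamma(\hat p)=\sup_Q\,\sup_{p\in\mathcal P}\frac{(\mathbb E\|\hat p_Q-p_Q\|_2^2)^{1/2}}{\mathcal R_N(Q)}\ \ge1 .$$
Let $\Gamma_N$ be the infimum over all estimators. Bayesian predictive densities are included, whatever the prior.

Call $\hat p$ *output-linear* if $\hat p(x,y)=\sum_{i=1}^NF_i(x,y,Y_i)$, where the $F_i$ may depend on all the inputs and on independent randomness. Let $\Gamma_N^{\rm lin}$ be the infimum over this class. In the notation of Schuster et al. (2020), the CDO is
$$\hat p(x,\cdot)=(\hat C_{\rho_y}+\alpha' I)^{-1}\hat C_{YX}(\hat C_X+\alpha I)^{-1}k(x,\cdot).$$
The outputs enter only through the sum $\hat C_{YX}$. The CDO is therefore output-linear for any kernels, reference sample and regularization chosen without the outputs.

Define
$$\gamma_{\rm lin}=\frac{a(a+b)}{BD^2},\qquad
\gamma_{\rm det}=\frac{a-b}{B(D+2)},\qquad
\gamma_{\rm one}=\frac{a^2-bB}{(2+a)BD},$$
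$$\gamma^*=\min\big\{\gamma_{\rm lin},\ \max(0,\gamma_{\rm det},\gamma_{\rm one})\big\}.$$

**Theorem 4.1** (Price of a single operator). *For all $a,b>0$,*
$$\Gamma_N\asymp N^{\gamma^*},\qquad \Gamma_N^{\rm lin}\asymp N^{\gamma_{\rm lin}}.$$
*In particular, $\Gamma_N$ is bounded if and only if $d_X/s\le d_Y/t$, while $\Gamma_N^{\rm lin}$ always grows polynomially.*

The lower bounds use only point inputs and inputs with density at most $2$. To interpret the exponents, put $\epsilon=N^{\gamma-1/B}$. Direct calculation gives
$$\begin{aligned}
\gamma\ge\gamma_{\rm lin}&\iff\epsilon^{-(a+b)}/N\le N^{2\gamma-2/D},\\
\gamma\ge\gamma_{\rm one}&\iff\epsilon^{-a}/N\le N^{2\gamma-2/D},\\
\gamma\ge\gamma_{\rm det}&\iff\epsilon^{-(a+b)/2}/N\le\epsilon^2,
\end{aligned}\tag{7}$$
with equality on one side exactly when there is equality on the other. Also $\gamma_{\rm one}<\gamma_{\rm lin}<1/B-1/D$.

An operator with price $N^\gamma$ must transmit details of amplitude $\epsilon$, because diffuse inputs can reveal them. The first line of (7) says that point inputs tolerate the resulting noise in all output directions. The second says that they tolerate it in one direction. The third says that the relevant direction can be detected from the data.

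### 4.1 An operator that is optimal for all inputs

Suppose $a\le b$. For $l_0\le l\le l_1$ and $0\le k\le k_l:=\min(l_1-l,\lfloor l/2\rfloor)$, take $i,j$ from (4) and set
$$\mathcal F_{lk}=\big\{S_iA\otimes v:\ A\text{ is an }l\text{-atom},\ v\in V_j,\ \|v\|_2\le1,\ \|v\|_\infty\le1/\varepsilon_{lk}\big\}.$$
Let $\hat p$ minimize over $p'\in\mathcal P$, up to an additive error of $1$, the criterion
$$\max_{l,k}\ \varepsilon_{lk}^{-1}\sup_{f\in\mathcal F_{lk}}\Big|\mathbb P_N(Wf)-\int fp'\Big|.\tag{8}$$
The weight $W(x)$ is computed from the observed inputs in Section A.2. Searching a countable dense subset of $\mathcal P$ makes $\hat p$ measurable.

**Theorem 4.2** (Simultaneous optimality). *If $a\le b$, this proper conditional density does not depend on $g$ and satisfies*
$$\sup_{p\in\mathcal P}\ \mathbb E\,\sup_Q\frac{\|\hat p_Q-p_Q\|_2^2}{\mathcal R_N(Q)^2}\lesssim1 .$$

The supremum over $Q$ is inside the expectation. Thus $Q$ may depend on the training data, as it does when forecasts are fed back into the model.

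**Corollary 4.3** (Multi-step forecasts). *Let $d_X=d_Y=d$ and $s=t$. For every $k\ge2$, the $k$-step transition densities satisfy*
$$\big(\mathbb E\|\hat p^{(k)}-p^{(k)}\|_{L_2(\mathbb X^2)}^2\big)^{1/2}\lesssim k\,N^{-s/(2s+d)}.$$

*Proof.* If $Q$ has density $q$, then $w_l^2\lesssim\|q\|_2^2\,2^{Bl}/N$, so $r_N(Q)\lesssim\|q\|_2N^{-1/B}$. Splitting into positive and negative parts, Theorem 4.2 bounds the $L_2$ operator norm of $\hat p-p$ by $CN^{-1/B}$ in root mean square.

Telescope the difference of the $k$-th powers. Every positive power of either operator has a transition density bounded by $R$, and hence Hilbert–Schmidt norm at most $\sqrt R$. Each of the $k$ terms contains such a factor. ∎

This rate is optimal in $N$, because transition densities that do not depend on $x$ reduce the problem to ordinary density estimation. By comparison, the one-step rate is $N^{-s/(2s+2d)}$.

### 4.2 A spectral operator

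Fix $0\le\gamma\le\gamma_{\rm lin}$. Put $L=\lceil(1/B-\gamma)\log_2N\rceil$ and $\Pi_i=S_iT_i$. Split the sample into three parts, which gives independent measures $\nu,\nu',\nu''$ satisfying (2).

For $l_0<i\le L$, let $\Theta'$ and $\Theta''$ be the coefficient matrices of $(\Pi_i-\Pi_{i-1})\nu'$ and $(\Pi_i-\Pi_{i-1})\nu''$, with rows indexed by the basis of $U_i$. Let $P_i$ act on $y$ by projecting onto the eigenvectors of
$$G_i=\tfrac12\big(\Theta'^\top\Theta''+\Theta''^\top\Theta'\big)$$
with eigenvalue greater than $2\tau_i^2$, where
$$\tau_i^2=C_1\,4^{-L}2^{-(b+\eta)(L-i)}.$$
Here $C_1$ is a large constant and $\eta=\min\{(a-b)_+/2,\ a\gamma/D\}$. The estimator is
$$\hat p=\Pi_{l_0}\nu+\sum_{l_0<i\le L}P_i(\Pi_i-\Pi_{i-1})\nu.\tag{9}$$

**Proposition 4.4** (Attainability). *For $\gamma=\gamma_{\rm lin}$, the output-linear estimator $\Pi_L\nu$ has price $O(N^\gamma)$. If $a>b$ and $\gamma=\gamma^*<\gamma_{\rm lin}$, then (9) has price $O(N^\gamma)$. If $a\le b$ and $\gamma=0$, then (9) has price $O(\sqrt{\log N})$.*

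These estimators run in time polynomial in $N$. Together with Theorem 4.2, they give the upper bounds in Theorem 4.1.

### 4.3 Total variation loss

The threshold $a\le b$ also holds in total variation.

**Theorem 4.5** (Price in total variation). *If all losses are measured in $L_1$, then*
$$N^{\min(\gamma^*,1/D)-o(1)}\le\Gamma_N\lesssim N^{\gamma^*},\qquad
\Gamma_N^{\rm lin}\ge N^{\min(\gamma_{\rm lin},1/D)-o(1)}.$$

## 5 Related work

Propagating input distributions through a fitted operator goes back to conditional mean embeddings (Song et al., 2009). Li et al. (2022) give optimal rates for these embeddings, and Germain (2026) gives rates for a density estimator close to the CDO. Minimax rates for conditional densities appear in Efromovich (2007), Li, Neykov and Balakrishnan (2022), and Tang and Yang (2025). These results assess the estimate at individual inputs, usually with the loss averaged over the design. Kennedy et al. (2023) estimate a prescribed counterfactual density.

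The closest predecessor is the plug-in property of Bickel and Ritov (2003). They show that a minimax density estimator cannot also be efficient for the expectations of all bounded functions, although it can for smaller classes. Our functionals are density-valued. Theorem 4.2 shows that the obstruction disappears when the output is rich enough, and Theorem 4.1 gives its exact size otherwise.

For square block matrices, Klopp and Verzelen (2019) show that singular value thresholding is optimal in cut norm while remaining accurate in Frobenius norm. Löffler and Picard (2021) reduce the dimension in the one-step transition rate from $2d$ to $d$, up to logarithms, by assuming decay of the singular values. Corollary 4.3 needs only smoothness.

Several of our tools are borrowed. Criterion (8) is a minimum distance criterion in the manner of Yatracos (1985). The lower bounds on the price use the constrained risk method of Brown and Low (1996). The third line of (7) is the known signal threshold for recovering one singular subspace of a rectangular matrix (Cai and Zhang, 2018). The matrix concentration inequality is due to Brailovskaya and van Handel (2024).

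## 6 Examples

**Partly known inputs.** Suppose that $d'$ coordinates of the input are fixed and the others are uniform. Then $w_l\asymp\min\{1,K_l2^{-l(d_X-d')/s}\}$, and
$$\mathcal R_N(Q)\asymp N^{-1/(2+d_Y/t+d'/s)}.$$
When $a\le b$, one fit attains this rate for every choice of fixed coordinates and values.

**The four regimes.** Every branch of $\gamma^*$ occurs.

| $a$ | $b$ | $\gamma^*$ | $\gamma_{\rm lin}$ | Active branch |
|---|---|---|---|---|
| 1 | 1 | 0 | 1/24 | no loss |
| 2 | 1 | 1/21 | 2/25 | $\gamma_{\rm det}$ |
| 10 | 1 | 97/468 | 110/507 | $\gamma_{\rm one}$ |
| 2 | 1/4 | 32/289 | 32/289 | $\gamma_{\rm lin}$ |

## 7 Conclusion

Fitting one operator for all uncertain inputs costs only a constant factor exactly when $d_X/s\le d_Y/t$. Achieving this requires a method that is nonlinear in the outputs. Beyond the threshold, the loss in $L_2$ has exact order $N^{\gamma^*}$.

Some questions remain open. All our estimators use the smoothness parameters, and we do not give an efficient algorithm for (8). For $a>b$, the matching estimators are signed and use the design density. In total variation, we have identified the exponent only when $\gamma^*\le1/D$.

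## A Supplementary material

### A.1 Lower bound in Theorem 3.1

It suffices to treat $L_1$ loss. Restrict $l\in[l_0,l_1]$ to a residue class modulo $\lceil t\rceil$ that carries a fixed fraction of $r_N(Q)^2$. The output scales $2^{-\lfloor l/t\rfloor}$ are then distinct.

Take a compactly supported $C^\kappa$ orthonormal wavelet (Daubechies, 1992). At each of these scales, choose $\asymp2^{bl}$ translates $\psi_{lJ}$ with disjoint supports in $\mathbb Y$, normalized to supremum norm $1$. They have mean zero and are mutually orthogonal.

For each cube of $E_l$, take a rescaled nonnegative smooth bump that equals $1$ on the cube and vanishes outside its triple. Let $u_l$ be the sum of these bumps. Then
$$\|u_l\|_\infty\lesssim1,\qquad \|u_l\|_2^2\lesssim2^{Bl}/N,\qquad \int u_l\,dQ\ge w_l.$$
For signs $\sigma_{lJ}$, put
$$p^\sigma=1+c\sum_{l,J}2^{-l}\sigma_{lJ}\,u_l\otimes\psi_{lJ}.$$
Its $\kappa$-th differences in $x$ are at most $Cc\sum_l2^{-l}\min\{1,(|h|2^{l/s})^\kappa\}\lesssim c|h|^s$, and likewise in $y$. For small $c$, we therefore have $p^\sigma\in\mathcal P$ and $p^\sigma\ge1/2$.

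Flipping one sign gives a single-observation $\chi^2$ divergence of order at most $c^24^{-l}(2^{Bl}/N)2^{-bl}=c^2/N$. Under independent uniform signs and for small $c$, every estimator of a given sign thus errs with probability at least $1/4$.

Draw $\sigma'$ from the posterior, independently of $\sigma$ given the data. Put
$$\Delta=p_Q^\sigma-p_Q^{\sigma'},\qquad \beta^2=\sum_l4^{-l}\Big(\int u_l\,dQ\Big)^2\gtrsim r_N(Q)^2.$$
Orthogonality gives $\mathbb E\|\Delta\|_2^2\gtrsim\beta^2$. Both sign vectors are marginally uniform, so Khintchine's inequality gives $\mathbb E\|\Delta\|_4^4\lesssim\beta^4$. By Hölder's inequality, $\mathbb E\|\Delta\|_1\gtrsim\beta$. Finally, $\mathbb E\|\Delta\|_1\le2\,\mathbb E\|\hat f-p_Q^\sigma\|_1$ for every estimator $\hat f$. ∎

### A.2 Proof of Theorem 4.2

**The weights.** Let $\bar U$ consist of the piecewise polynomials of degree less than $2\kappa$ at level $l_1$. Since $a\le b$, each cube has an expected count of at least $cN^{2/B}$. Apply Bernstein's inequality to the entries of each cube's Gram matrix. With probability at least $1-N^{-2}$,
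$$(2R)^{-1}\|f\|_2^2\le\mathbb P_Nf^2\le2R\|f\|_2^2\qquad\text{for all }f\in\bar U.\tag{10}$$
If (10) fails, return $\hat p=1$. Otherwise, condition on the inputs and define $W\in\bar U$ by $\mathbb P_N(Wf)=\int f$ for all $f\in\bar U$.

Taking $f=W1_I$ gives $\|W\|_{L_2(I)}\lesssim|I|^{1/2}$, so $\|W\|_\infty\lesssim1$. For $f\in U_{l_1}\otimes V_{l_1}$, we obtain
$$\operatorname{Var}\mathbb P_N(Wf)\lesssim\|f\|_2^2/N,\qquad
\Big|\mathbb E\,\mathbb P_N(Wf)-\int fp\Big|\lesssim2^{-l_1}\|f\|_1.\tag{11}$$
The first bound follows from (10) and $p\le R$. For the second, the quadrature is exact on $f\,S_{l_1}p$ for each $y$. The remainder is controlled by (1), since each cube $I$ contains $O(N|I|)$ inputs and a polynomial on $I$ is bounded by $C/|I|$ times its $L_1(I)$ norm.

**Uniform deviations.** Fix $l,k$ and write $\varepsilon=\varepsilon_{lk}$. Note that $i\le l_1$ and $\varepsilon\ge2^{-l_1}$. Rescale the basis of $U_i$ to unit $L_1$ norm. The coefficients of $S_iA$ then have $\ell_1$ norm $O(1)$ and maximum $O(1/K_l)$.

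Up to a constant factor, $S_iA$ therefore lies in the convex hull of the functions $u$ that have $K_l$ coefficients equal to $\pm1/K_l$ and the others zero. These satisfy $\|u\|_1\lesssim1$ and $\|u\|_\infty\lesssim\chi_{li}$. The logarithm of their number is at most
$$K_l\log(Cn_i/K_l)\lesssim2^{al-B(l_1-l)}(1+l_1-l)\lesssim2^{bj}.$$
The last step uses $a\le b$ and $k\le l_1-l$.

The admissible functions $v$ form the unit ball of a norm on $V_j$. This ball has a $\frac12$-net with at most $5^{\dim V_j}$ elements, and it lies in twice the convex hull of that net. It thus suffices to control $\exp(C2^{bj})$ products $u\otimes v$.

Since $j\ge l_0/2$, we have $2^{bj}\gtrsim\log N$. By Bernstein's inequality, (11) and (5), with probability at least $1-N^{-3}$ all these products satisfy
$$\Big|\mathbb P_N(W\,u\otimes v)-\int(u\otimes v)p\Big|
\lesssim\sqrt{\frac{\chi_{li}2^{bj}}N}+\frac{\chi_{li}2^{bj}}{\varepsilon N}+2^{-l_1}\lesssim\varepsilon .$$
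A union bound over $l,k$ shows that (8) is $O(1)$ at the true $p$, with probability $1-O(N^{-2})$. On this event, $h=\hat p-p$ satisfies $|\int fh|\lesssim\varepsilon_{lk}$ for all $l,k$ and all $f\in\mathcal F_{lk}$.

**From atoms to all inputs.** For an $l$-atom $A$, the function $z=T_j(S_ih)_A$ is bounded by a constant $C_2$. If $\|z\|_2>C_2\varepsilon$, then $v=z/\|z\|_2$ is admissible, and
$$\|z\|_2=\int(S_iA\otimes v)h\lesssim\varepsilon.$$
So $\|z\|_2\lesssim\varepsilon$ in either case. Since (1) also holds for $h$,
$$\|T_{l-k}h_A\|_2\lesssim2^{-l-\delta k}\qquad(0\le k\le k_l).$$
Moreover, $\|(T_j-T_{j-1})h_A\|_2\lesssim2^{-j}$ for $j>l$.

Now decompose any $Q$ by Proposition 3.2. The functions $h_l=h_{A_l}-T_{l-k_l}h_{A_l}$ satisfy the hypothesis of (6). The remaining terms contribute at most
$$C\sum_l\lambda_l2^{-l-\delta k_l}\lesssim r_N(Q),$$
by Cauchy–Schwarz and $\sum_l4^{-\delta k_l}\lesssim1$. On the exceptional event, the squared ratio in the theorem is $O(N^{2/B})$, so its contribution is negligible. ∎

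### A.3 Proof of Proposition 4.4

We use the sharp concentration inequality of Brailovskaya and van Handel (2024, Section 2.3). Let $\Xi$ be a sum of independent, centered, symmetric $d\times d$ matrices, each of norm at most $\rho$. Put $\sigma^2=\|\mathbb E\Xi^2\|$ and $v^2=\sup_{\|M\|_F=1}\operatorname{Var}\langle\Xi,M\rangle$. With probability at least $1-2de^{-z}$,
$$\|\Xi\|\le2\sigma+C\big(\sqrt{v\sigma}\,\log^{3/4}d+v\sqrt z+\rho^{1/3}\sigma^{2/3}z^{2/3}+\rho z\big).$$
By dilation and Young's inequality, a rectangular $k\times m$ sum with $k,m\le N^2$ satisfies
$$\|\Xi\|\lesssim v\sqrt{k+m}+(v+\rho)\log^2N\tag{12}$$
with probability at least $1-N^{-8}$.

Write $\Delta_i=(\Pi_i-\Pi_{i-1})p$, and let $\Theta$ be its $n\times m$ coefficient matrix, where $n=\dim U_i$ and $m=\dim V_i$. By (1), $\|\Theta\|_F\le\|\Delta_i\|_\infty\lesssim2^{-i}$. Each row of $\Theta$ has norm $O(n^{-1/2})$.

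**Lemma A.1** (Output subspace). *Let $l_0<i\le l_1$. Suppose that $C_0(m+\sqrt{nm})/N\le\tau_i^2\le N^{-1/D}$ for a sufficiently large constant $C_0$. With probability at least $1-N^{-4}$,*
$$\operatorname{rank}P_i\lesssim4^{-i}/\tau_i^2,\qquad\|\Theta(I-P_i)\|\le3\tau_i .$$

*Proof.* For some $c>0$, we have $N^c\le m\le N^{1-c}$ and $\sqrt{nm}/N\le N^{-c}$. Put $Z'=\Theta'-\Theta$ and $Z''=\Theta''-\Theta$.

Before centering, each observation contributes a matrix with $O(1)$ nonzero entries of size $O(\sqrt{nm}/N)$. Let $M$ be a fixed $k\times n$ matrix with largest column norm $|M|$. By (2) and (12), both $Z=Z'$ and $Z=Z''$ satisfy, with probability at least $1-N^{-8}$,
$$\|MZ\|\lesssim\|M\|\sqrt{\frac{k+m}N}+|M|\frac{\sqrt{nm}\log^2N}N .\tag{13}$$

Taking $M=I$ gives $\|Z'\|\lesssim\sqrt{(n+m)/N}$. Taking each coordinate row vector shows that all rows of $Z'$ have norm at most $N^{-c'}$ for some $c'>0$. Conditioning on $Z'$ and taking $M=Z'^\top$ then gives
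$$\|Z'^\top Z''\|\lesssim(m+\sqrt{nm})/N .$$

Next, let $\Sigma=\Theta^\top\Theta$ and $M=(\Sigma+\tau_i^2I)^{-1/2}\Theta^\top$. Then $\|M\|\le1$ and $|M|\lesssim1/(\tau_i\sqrt n)$. Since $\tau_i^2\ge m/N$, (13) gives $\|MZ'\|+\|MZ''\|\lesssim\sqrt{m/N}$.

For large $C_0$, every unit vector $z$ therefore satisfies
$$|z^\top(G_i-\Sigma)z|\le C\sqrt{\frac mN}\,\big(z^\top\Sigma z+\tau_i^2\big)^{1/2}+C\,\frac{m+\sqrt{nm}}N\le\frac12\big(z^\top\Sigma z+\tau_i^2\big).$$
On the range of $P_i$, this forces $z^\top\Sigma z>\tau_i^2$, so the rank is at most $\operatorname{tr}\Sigma/\tau_i^2$. On the orthogonal complement, it forces $z^\top\Sigma z\le5\tau_i^2$. ∎

We turn to the proposition. Write $\Gamma=N^\gamma\asymp2^{l_1-L}$. Truncation at level $L$ costs $O(2^{-L})\lesssim\Gamma r_N(Q)$.

For $i\ge l_0$, Proposition 3.2 and (3) give
$$\|S_iQ\|_2\lesssim\sum_l\lambda_l2^{-l}\big(N2^{-bl}2^{a(i-l_0)}\big)^{1/2}\lesssim r_N(Q)\,N^{1/D}2^{ai/2}.$$
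By (2), retaining $\varrho_i$ output directions at level $i$, chosen independently of $\nu$, produces root mean square noise of order at most
$$r_N(Q)\big(N^{2/D-1}2^{ai}\,\mathbb E\varrho_i\big)^{1/2}.\tag{14}$$
For $\Pi_L\nu$, take $i=L$ and $\varrho_L\asymp2^{bL}$. The first line of (7) proves the first claim. Similarly, the base term $\Pi_{l_0}\nu$ of (9) has noise $O(r_N(Q))$.

Now let $a>b$ and $\gamma=\max(\gamma_{\rm det},\gamma_{\rm one})>0$. The third line of (7) gives
$$\frac{m+\sqrt{nm}}N\lesssim\frac{2^{(a+b)i/2}}N\lesssim4^{-L}2^{-(a+b)(L-i)/2}.$$
Since $\eta\le(a-b)/2$ and $L\ge l_0$, Lemma A.1 applies at every level when $C_1$ is large. Its failure events are negligible, because ranks are at most $N$ and the total bias is bounded.

**Noise.** The lemma gives $\mathbb E\varrho_i\lesssim2^{(B+\eta)(L-i)}$. Consider the geometric sequence
$$\Phi_i=N^{2/D-1}2^{ai}2^{B(L-i)}.$$
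Since $\gamma\ge\gamma_{\rm one}$, we have $\Phi_L\lesssim\Gamma^2$. Since $\gamma\ge\gamma_{\rm det}$,
$$\Phi_{l_0}\asymp N^{(a-b)/D}\Gamma^{-B}\le\Gamma^{2B/D}=\Gamma^2N^{-2a\gamma/D}\le\Gamma^2N^{-2\eta}.$$
Interpolating, and using $L-l_0\le\log_2N$, gives $\Phi_i\lesssim\Gamma^22^{-2\eta(L-i)}$. The terms (14) therefore sum to $O(\Gamma r_N(Q))$.

**Bias.** For an $l$-atom $A$, Lemma A.1 and (3) give
$$\|(I-P_i)(\Delta_i)_A\|_2\lesssim\min\{2^{-i},\ \tau_i\sqrt{\chi_{li}}\}.$$
Put $k=l_1-l$, $\eta'=\eta/(D+\eta)$ and $i_*=L-(1-\eta')k$. The levels $i>i_*$ contribute $O(2^{-i_*})$. For $i\le i_*$, we have $i-l\le\eta'k$ and hence $\chi_{li}\lesssim2^{(B+a\eta')k}$. These levels contribute at most a constant times
$$2^{-L}\,2^{[B+a\eta'-(b+\eta)(1-\eta')]k/2}=2^{-i_*}.$$
The bias on $A$ is thus $O(\Gamma2^{-l}2^{-\eta'(l_1-l)})$. Proposition 3.2 and Cauchy–Schwarz bound the bias on $Q$ by $C\Gamma r_N(Q)$. This proves the second claim.

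Finally, let $a\le b$ and $\gamma=\eta=0$. Then $\tau_i^2\asymp C_12^{bi}/N$, so the lemma again applies. The sequence $\Phi_i$ starts at $O(1)$ and decreases geometrically, so the noise is $O(r_N(Q))$. The bias is at most $C\sum_l\lambda_l2^{-l}\lesssim\sqrt{\log N}\,r_N(Q)$. ∎

### A.4 Lower bounds in Theorems 4.1 and 4.5

Fix $\gamma\le\gamma_{\rm lin}$ and put $\epsilon=N^{\gamma-1/B}$. Split $\mathbb X$ into $n\asymp\epsilon^{-a}$ congruent cubes and $\mathbb Y$ into $m\asymp\epsilon^{-b}$ congruent cubes. Inside them, place rescaled copies $\varphi_I,\psi_J$ of fixed nonzero smooth bumps that are bounded by $1$ and odd about the center. For sign vectors $\xi,\zeta$, put
$$u=\sum_I\xi_I\varphi_I,\qquad v=\sum_J\zeta_J\psi_J,\qquad p^{uv}=1+c\epsilon\,u\otimes v.$$
For small $c\le1$, we have $p^{uv}\in\mathcal P$.

Let $\hat p$ have finite price $\Gamma$, and put $f=\hat p-1$. The probability measures $Q_\pm=(1\pm u)\,dx$ satisfy $r_N(Q_\pm)\lesssim N^{-1/B}$, and
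$$\langle f,u\otimes v\rangle=\tfrac12\langle\hat p_{Q_+}-\hat p_{Q_-},v\rangle.$$
With $p^{uv}$ in place of $\hat p$, this expression equals $c\epsilon\|u\|_2^2\|v\|_2^2\asymp\epsilon$. So either $\Gamma\gtrsim N^\gamma$, in which case we are done, or
$$\mathbb E_{uv}\langle f,u\otimes v\rangle\gtrsim\epsilon\quad\text{for all signs}.\tag{15}$$
We assume (15) from now on. Point inputs give
$$\mathbb E_p\|\hat p(x,\cdot)-p(x,\cdot)\|^2\lesssim\Gamma^2N^{-2/D}\quad\text{for all }x\text{ and }p\in\mathcal P.\tag{16}$$
Both (15) and (16) hold for either loss.

**One known output direction.** Take $\gamma=\gamma_{\rm one}$ and fix $v$. Put $f_I=\langle f,\varphi_I\otimes v\rangle$. By (16) and Minkowski's inequality, $f_I$ has standard deviation $O(\Gamma N^{-1/D}/n)$ under every $p\in\mathcal P$.

By (7), $n/N\asymp N^{2\gamma-2/D}\ge\epsilon^2$. Flipping $\xi_I$ therefore changes the law of the sample by $O(N\epsilon^2/n)$ in $\chi^2$ divergence. A difference of means is at most the standard deviation times $\sqrt{\chi^2}$. Averaging (15) over $\xi$ thus gives
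$$\epsilon\lesssim\Gamma N^{-1/D}\sqrt{N\epsilon^2/n}.$$
Hence $\Gamma\gtrsim N^{\gamma_{\rm one}}$, for both losses.

**An undetectable output direction.** Let $\mathbb E_1$ denote expectation under $p=1$, and let $\Lambda_{uv}=\prod_ip^{uv}(X_i,Y_i)$. Define $M_{IJ}$ as the average of $\xi_I\zeta_J\Lambda_{uv}$ over uniform signs, and put $M=\sum_{I,J}M_{IJ}\,\varphi_I\otimes\psi_J$. Then (15) gives
$$\epsilon\lesssim\mathbb E_1\langle f,M\rangle.\tag{17}$$

**Lemma A.2** (Moments below the detection threshold). *Let $\theta=Rc^2N\epsilon^2$ and let $q\ge2$ be even. Put $\mu=\sqrt{\theta/(nm)}$ if $q=2$, and $\mu=\max\{\epsilon,\sqrt{\theta/(nm)}\}$ if $q>2$. If $\theta\le c_q\sqrt{nm}$ for a sufficiently small $c_q\in(0,1]$, then $\mathbb E_1M_{IJ}^q\le C_q\mu^q$.*

*Proof.* Take $q$ independent copies of the signs. For $H\subseteq[q]=\{1,\dots,q\}$, write $\xi_I^H$ and $\zeta_J^H$ for the products over the copies in $H$. The $\mathbb E_1$-expectation of the product of the $q$ likelihoods is $(\int g\prod_rp^{u^rv^r})^N$.

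Expand the integrand over subsets $H$. Terms with odd $|H|$ integrate to zero, because each $\psi_J$ is odd. For nonempty even $H$, the coefficient of each $\xi_{I'}^H\zeta_{J'}^H$ lies in $[0,\theta_H/(Nnm)]$, where $\theta_H=\theta\epsilon^{|H|-2}$.

Every monomial in the signs has mean $0$ or $1$, so increasing nonnegative coefficients cannot decrease the mean. Hence $\mathbb E_1M_{IJ}^q\le\Psi(1,1)$, where
$$\Psi(\alpha,\beta)=\mathbb E\Big[\xi_I^{[q]}\zeta_J^{[q]}\exp\sum_H\theta_H\Big(x_H+\frac{\xi_I^H}{\alpha^{|H|}n}\Big)\Big(y_H+\frac{\zeta_J^H}{\beta^{|H|}m}\Big)\Big].$$
Here the sum is over nonempty even $H$, and
$$x_H=\frac1n\sum_{I'\ne I}\xi_{I'}^H,\qquad y_H=\frac1m\sum_{J'\ne J}\zeta_{J'}^H.$$

A monomial of the exponential contributes only if it contains all $q$ copies of $\xi_I$ and all $q$ copies of $\zeta_J$. Therefore
$$\Psi(1,1)\le(\alpha\beta)^q\,\Psi(\alpha,\beta)\qquad\text{for }\alpha,\beta\in(0,1].$$
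Because $\theta\le\sqrt{nm}$, we can choose such $\alpha,\beta$ with
$$\alpha\beta=\mu,\qquad\alpha^2\ge\frac\theta{n\sqrt m},\qquad\beta^2\ge\frac\theta{m\sqrt n}.$$
If $q>2$, then also $\alpha,\beta\ge\mu\ge\epsilon$. In either case, the exponent in $\Psi(\alpha,\beta)$ is at most
$$\sum_H\big(c_q\,nx_H^2+c_q\,my_H^2+\sqrt n\,|x_H|+\sqrt m\,|y_H|+1\big).$$
The variables $\sqrt n\,x_H$ and $\sqrt m\,y_H$ are sub-Gaussian with parameter $1$. For small $c_q$, Hölder's inequality gives $\Psi(\alpha,\beta)\le C_q$. ∎

Take $\gamma=\min(\gamma_{\rm lin},\gamma_{\rm det})$. By (7), $N\epsilon^2\lesssim\sqrt{nm}$, so the lemma applies for small $c$. For $L_2$ loss, use $q=2$ and Cauchy–Schwarz in (17). Together with (16) and (7), this gives
$$\Gamma\gtrsim N^{1/D}\sqrt{nm/N}\gtrsim N^\gamma.\tag{18}$$
For $L_1$ loss, use $(\mathbb E_1\|M\|_\infty^2)^{1/2}\le(C_q\,nm)^{1/q}\mu$ instead. This gives
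$$\Gamma\ge c_q'\,(nm)^{-1/q}N^{1/D}\min\{1,\sqrt{nm/N}\}.$$
Since $q$ is arbitrary,
$$\Gamma\ge N^{\min(\gamma,1/D)-o(1)}.\tag{19}$$

For $a>b$, we have $\gamma^*=\max\{\gamma_{\rm one},\min(\gamma_{\rm lin},\gamma_{\rm det})\}$. For $a\le b$, the bound $\Gamma_N\ge1$ suffices. This proves the lower bounds on $\Gamma_N$ in both theorems.

**Output-linear estimators.** Take $\gamma=\gamma_{\rm lin}$. Given the inputs and the auxiliary randomness, each summand of $\hat p$ depends on one output only. Since $\int v=0$, the change of measure leading to (17) remains valid with $\Lambda_{uv}$ replaced by $1+c\epsilon\sum_iu(X_i)v(Y_i)$. Then
$$M_{IJ}=c\epsilon\sum_i\varphi_I(X_i)\psi_J(Y_i).$$
This is a sum of independent centered variables. The moment bounds of Lemma A.2 hold with no restriction on $\theta$, by direct calculation for $q=2$ and by Rosenthal's inequality for $q>2$. Thus (18) and (19) hold with $\gamma=\gamma_{\rm lin}$.

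The upper bound in Theorem 4.5 follows from Theorems 3.1 and 4.1, since $\|\cdot\|_1\le\|\cdot\|_2$ on $\mathbb Y$. ∎
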